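# Exact Uniform Sampling of Multigraphs and b-Matchings, and Quasi-Polynomial Counting of Bidirected Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sample exactly uniformly, in expected polynomial time, from the loopless multigraphs with any prescribed degree sequence. We do the same for the capacitated $b$-matchings of any graph, where degrees are bounded above. Both sets also have fully polynomial randomized approximation schemes. Degrees and capacities are written in binary. For all bounded integer programs in $m$ variables whose columns have absolute sum at most two, we obtain almost-uniform sampling and approximate counting in time $m^{O(\log m)}$ times a polynomial. The results rest on an inequality for four subsets of a lattice, which replaces the injection in the canonical path method.

## 1 Introduction

For an integer matrix $A$ with $m\ge2$ columns and integer vectors $b,l,c$, consider
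$$\Omega=\{x\in\mathbb Z^m: Ax=b,\ l\le x\le c\}. \tag{1.1}$$
The matrix is *bidirected* if the absolute values in each column sum to at most two. These are the integer programs that Edmonds and Johnson [5] solved by matching theory. They include contingency tables, whose entries are large but whose graph is bipartite. They also include perfect matchings, whose graph is arbitrary but whose entries are zero or one. We study sampling and counting when large entries and odd cycles occur together.

For a graph $G=(V,E)$ and $x\in\mathbb Z^E$, let $\partial x\in\mathbb Z^V$ be the degree vector, with loops counted twice. Put
$$P(G,b)=\{x\in\mathbb Z_{\ge0}^E:\partial x=b\}.$$
All numbers in the input are binary, and time means bit operations, including unbiased random bits. An *$\varepsilon$-estimate* of a number lies within a factor $1\pm\varepsilon$ of it with probability at least $3/4$.

**Theorem 1.1.** *Let $\Omega$ be a nonempty set of one of the following forms:*

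*(a) $P(G,b)$, where $G$ is a complete graph or a complete bipartite graph;*

*(b) $\{x\in\mathbb Z^E:0\le x\le c,\ \partial x\le b\}$, where $G$ is any graph.*

*An exactly uniform element of $\Omega$ can be generated in expected time polynomial in the input length. An $\varepsilon$-estimate of $|\Omega|$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

For a complete graph, (a) is the set of loopless multigraphs with degrees $b$, or equivalently of symmetric contingency tables with zero diagonal. Taking a complete graph and large capacities in (b) gives symmetric tables with unrestricted diagonal. The complete bipartite case is already known [14, 15]. It is included because the same proof covers it.

**Theorem 1.2.** *Let $A$ be bidirected and let the set (1.1) be nonempty, with input length $B$. One can sample within total variation $\varepsilon$ of the uniform law in time $m^{O(\log m)}\operatorname{poly}(B,\log(1/\varepsilon))$. An $\varepsilon$-estimate of $|\Omega|$ can be computed in time $m^{O(\log m)}\operatorname{poly}(B,1/\varepsilon)$.*

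Theorem 1.2 allows exact degrees, forbidden edges and capacities simultaneously. It falls short of a polynomial bound, and we do not know whether one holds for the whole class. Emptiness can be decided, and a feasible point found, in polynomial time [20, Chapter 36].

**Tables and matchings.** OpenAI [14] gave an exact polynomial-time sampler for contingency tables with arbitrary margins. Approximation schemes are known for cell-bounded tables [15] and common polymatroid bases [17] with binary data; see also Chen and Liu [3]. The proof in [14] pairs the row view of a cell with a complemented column view, and controls quadratic forms with one positive eigenvalue. An odd cycle admits no consistent choice of which view to complement. For multigraphs, Arman, Gao and Wormald [2] give a uniform sampler under a sparsity condition.

On general graphs, Jerrum and Sinclair [9] approximately count matchings. Huang, Lu and Zhang [8] and Chen and Gu [4] treat $b$-matchings with unit capacities and bounded $b$. Perfect matchings were settled in [16]. That result does not cover (1.1): the standard reduction to perfect matchings counts a vector $x$ with weight proportional to $1/\prod_e x_e!$. We know of no earlier polynomial or quasi-polynomial algorithm for (b) or for (1.1) on general graphs.

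**Sources of the method.** Pairing a path with its complement is due to Jerrum and Sinclair [9]. Theorem 2.1 is related to the Ahlswede–Daykin inequality [1], to Plünnecke's commutative graphs [18], and to the transport proofs of Gozlan, Roberto, Samson and Tetali [7]. Its coupling is a low-temperature Schrödinger bridge, studied on graphs by Léonard [13] and Samson [19]. Leake and Mohammadi Yekta [12] prove related log-concavity results for totally unimodular polytopes. Annealing with learned hole weights comes from Jerrum, Sinclair and Vigoda [10]. We associate the completion of a graph by bottleneck weights with [16], and claim no novelty for that idea. The exact correction is that of Göbel, Liu, Manurangsi and Pappik [6], also used in [14].

**Proof strategy.** A canonical path from $X$ to $X'$ encodes its endpoints by the current state $Y$ and the complement $Y^*=X+X'-Y$. For matchings this encoding is nearly injective. For larger entries it can be exponentially many-to-one.

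We therefore couple $X$ and $X'$ by matrix scaling instead of choosing them independently. The two parts of a path define commuting convolution operators. This gives the inequality that an injection would have given (Section 2). Section 3 applies it to alternating tours with step sizes that are powers of two, and proves Theorem 1.1. Section 4 reduces (1.1) to instances with small degrees. Section 5 adds rarely used edges to such an instance so that its weights become nearly ultrametric. A tour can then be switched with only logarithmically many cuts open, which accounts for the exponent in Theorem 1.2.

## 2 A four-set inequality

This section works in a lattice $\mathbb Z^E$ with no graph structure. Fix positive *activities* $\lambda_e$, and write $w(x)=\prod_e\lambda_e^{x_e}$ and $w(\mathcal A)=\sum_{x\in\mathcal A}w(x)$.

### 2.1 Words and splittings

A *word system* is a finite set $\mathcal W$ in which each word $\omega$ has a displacement $\Delta\omega\in\mathbb Z^E$ and a real cost. A word is *cheapest* if no word with the same displacement costs less.

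A *splitting* $\tau$ is a subset of $\mathcal W$ identified with a product $\mathcal W_1\times\mathcal W_2$ of word systems, so that displacements and costs add. Given a starting point $X$, a word $(\omega_1,\omega_2)\in\tau$ has *corners*
$$Y=X+\Delta\omega_1,\qquad Y^*=X+\Delta\omega_2 .$$

**Theorem 2.1 (Four sets).** *Let $\mathcal A,\mathcal B\subset\mathbb Z^E$ be finite and nonempty, and suppose every vector in $\mathcal B-\mathcal A$ is a displacement. Consider a finite family of splittings, with each word in at most $k$ of them, and finite sets $\mathcal C_\tau,\mathcal D_\tau\subset\mathbb Z^E$. Suppose that for every $X\in\mathcal A$ and every cheapest $\omega$ with $X+\Delta\omega\in\mathcal B$, some $\tau\ni\omega$ has corners $Y\in\mathcal C_\tau$ and $Y^*\in\mathcal D_\tau$. Then*
$$\sqrt{w(\mathcal A)w(\mathcal B)}\le k\sum_\tau\sqrt{w(\mathcal C_\tau)w(\mathcal D_\tau)}. \tag{2.1}$$

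*Proof.* Let $\nu,\nu'$ be the laws proportional to $w$ on $\mathcal A,\mathcal B$. Fix $0<\theta<1$, put $q(\omega)=\theta^{\operatorname{cost}(\omega)}$, and define
$$Qg(X)=\sum_\omega q(\omega)g(X+\Delta\omega),\qquad Q^\dagger f(X)=\sum_\omega q(\omega)f(X-\Delta\omega).$$
The matrix of $Q$ is positive on $\mathcal A\times\mathcal B$. By Sinkhorn's theorem [22], a positive matrix can be scaled to any positive row and column sums of equal total. Hence there are functions $f,g$, positive on $\mathcal A,\mathcal B$ respectively and zero elsewhere, with
$$f\cdot Qg=\nu,\qquad g\cdot Q^\dagger f=\nu'.$$
Draw $(X,\omega)$ with probability $f(X)q(\omega)g(X')$, where $X'=X+\Delta\omega$. Then $X\sim\nu$ and $X'\sim\nu'$.

Fix a splitting $\tau$, and also write $\tau$ for the event $\omega\in\tau$. Define $Q_1,Q_2$ from its two factors as $Q$ was defined from $\mathcal W$. These are convolutions, so they commute. On the event $\tau$, the corners have subprobability mass functions
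$$p=Q_1^\dagger f\cdot Q_2g,\qquad p^*=Q_2^\dagger f\cdot Q_1g .$$
On this event set
$$R_+=\frac{Q_2g(Y)\,Q_1g(Y^*)}{g(X')\,Qg(X)},\qquad
R_-=\frac{Q_1^\dagger f(Y)\,Q_2^\dagger f(Y^*)}{f(X)\,Q^\dagger f(X')}.$$

Given $X$, a word has probability $q(\omega)g(X')/Qg(X)$. The factor $g(X')$ cancels against the denominator of $R_+$. Extending the remaining nonnegative sum to all pairs $(\omega_1,\omega_2)$ makes it factor:
$$\mathbb E[\mathbf 1_\tau R_+\mid X]\le\frac{Q_1Q_2g(X)\;Q_2Q_1g(X)}{Qg(X)^2}=\mathbb P(\tau\mid X)^2 .$$
Thus $\mathbb E[\mathbf 1_\tau R_+]\le\mathbb P(\tau)$. Conditioning on $X'$ instead gives $\mathbb E[\mathbf 1_\tau R_-]\le\mathbb P(\tau)$.

Since $Y+Y^*=X+X'$, we have $w(Y)w(Y^*)=w(X)w(X')$. Therefore
$$R_+\,R_-\,\frac{w(Y)}{p(Y)}\,\frac{w(Y^*)}{p^*(Y^*)}=w(\mathcal A)w(\mathcal B). \tag{2.2}$$
Let $\mathcal E_\tau$ be the event that $\omega\in\tau$, $Y\in\mathcal C_\tau$ and $Y^*\in\mathcal D_\tau$. The last two factors on the left have integrals at most $w(\mathcal C_\tau)$ and $w(\mathcal D_\tau)$ over this event. Take fourth roots in (2.2), integrate over $\mathcal E_\tau$, and apply Hölder's inequality:
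$$\mathbb P(\mathcal E_\tau)\le\mathbb P(\tau)^{1/2}\left(\frac{w(\mathcal C_\tau)w(\mathcal D_\tau)}{w(\mathcal A)w(\mathcal B)}\right)^{1/4}.$$
Summing, with Cauchy–Schwarz and $\sum_\tau\mathbb P(\tau)\le k$, gives
$$\mathbb P(\omega\text{ is cheapest})^2\le k\sum_\tau\left(\frac{w(\mathcal C_\tau)w(\mathcal D_\tau)}{w(\mathcal A)w(\mathcal B)}\right)^{1/2}.$$
Given both endpoints, the word has probability proportional to $\theta^{\operatorname{cost}(\omega)}$, whatever $f$ and $g$ are. The left side therefore tends to one as $\theta\downarrow0$. ∎

### 2.2 From four sets to mixing

Let $\Omega\subset\mathbb Z^E$ be finite, let $\pi$ be the law proportional to $w$ on $\Omega$, and let $\Gamma$ be a graph on $\Omega$. A *routing of size $T$ and loss $K$* consists of the following.

- A word system whose displacements include all differences of distinct points of $\Omega$.
- At most $T$ splittings, each with *repair vectors* $r_\tau,r_\tau^*$ satisfying $w(r_\tau)w(r^*_\tau)\ge1/K$.
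- For each cheapest word from $X\in\Omega$ to $X'\in\Omega\setminus\{X\}$, a sequence of splittings containing that word. All repaired corners $Y+r_\tau$ and $Y^*+r_\tau^*$ must lie in $\Omega$. The points $Y+r_\tau$ must form a walk from $X$ to $X'$ in $\Gamma$, with pauses allowed.

**Proposition 2.2 (Cuts).** *Given such a routing, if $\mathcal C\subseteq\Omega$ meets every edge of $\Gamma$ between $\mathcal A$ and $\mathcal A^c=\Omega\setminus\mathcal A$, then*
$$\pi(\mathcal C)\ge\frac{\pi(\mathcal A)\pi(\mathcal A^c)}{KT^4}.$$

*Proof.* We may assume both sides of the cut are nonempty. Every walk from $\mathcal A$ to $\mathcal A^c$ meets $\mathcal C$. Apply Theorem 2.1 with $\mathcal C_\tau=\mathcal C-r_\tau$, $\mathcal D_\tau=\Omega-r^*_\tau$ and $k=T$. Each product $w(\mathcal C_\tau)w(\mathcal D_\tau)$ is at most $Kw(\mathcal C)w(\Omega)$. ∎

We use the conductance theorem of Sinclair and Jerrum [21] in the following form. Suppose a lazy reversible chain has stationary flow at least $\varphi\,\pi(\mathcal A)\pi(\mathcal A^c)$ across every cut. Then, from any start, after
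$$O\big(\varphi^{-2}\log(1/(\eta\pi_{\min}))\big) \tag{2.3}$$
steps, every state has probability within a factor $1\pm\eta$ of its stationary probability.

Consider a lazy Metropolis chain with symmetric proposals, which proposes each $\Gamma$-neighbor with probability at least $1/D$. Apply Proposition 2.2 to the set obtained by choosing a lighter endpoint of each cut edge. This gives
$$\varphi\ge 1/(DKT^4). \tag{2.4}$$

## 3 Alternating tours and the multiscale chain

We now construct routings on graphs. Loops and parallel edges are allowed. In this section $G$ has $n$ vertices and $m$ edges, and $\mathbf 1_e$ denotes a unit vector.

### 3.1 Decomposition into tours

Fix an integer $\beta\ge1$. A *tour* is a closed walk $v_1,e_1,v_2,\dots,v_\ell,e_\ell,v_1$ of even length $\ell\le2n$, together with alternating signs $\sigma_i$ and a scale $s\in\{1,2,4,\dots,2^{\beta-1}\}$. Step $i$ joins positions $i$ and $i+1$, cyclically. The tour has displacement $s\sum_i\sigma_i\mathbf 1_{e_i}$ and cost $s\ell$. It is *rooted* if the vertices $v_1$ and $v_\ell$ each occupy only one position.

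**Lemma 3.1 (Decomposition).** *Suppose $\partial z=0$ and $\|z\|_\infty<2^\beta$. Then $z$ is the total displacement of at most $m\beta$ tours of total cost $\|z\|_1$. If $G$ has no loops, the tours can be taken rooted. The same total cost is attained by at most $\|z\|_1$ tours of scale one.*

*Proof.* Assume $z\ne0$, and take $|z_e|$ copies of each edge $e$, with the sign of $z_e$. Pairing positive and negative half-edges at each vertex produces a closed alternating trail. Choose a shortest such trail. Two visits to a vertex at even distance would cut off a shorter one. So each vertex is visited at most twice, at odd distance, and the length is at most $2n$.

Suppose there are no loops. If no vertex repeats, the trail is rooted. Otherwise choose a shortest segment, from position $i$ to position $i'$, with $v_i=v_{i'}$. Its length is odd and at least three. Suppose an interior vertex $v_j$ occurs again, at $j'$. By minimality the cyclic order is $i,j,i',j'$. The segment from $i$ to $j$, followed by the reverse of the segment from $i'$ to $j'$, is then a shorter closed trail. It alternates because $i'-i$ and $j'-j$ are odd, a contradiction. Thus two consecutive interior vertices occur only once, and rotating the trail makes it rooted.

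Let $C$ be the displacement of the trail. Subtract $sC$ from $z$, where $s$ is the largest power of two with $s|C_e|\le|z_e|$ for all $e$. No sign is reversed, and some nonzero $|z_e|$ falls below half its value. Repeating this ends within $m\beta$ rounds. Always taking $s=1$ proves the last statement. ∎

A word will be a sequence of at most $m\beta$ tours, with displacements and costs added. By Lemma 3.1, a cheapest word with displacement $z=X'-X$ costs $\|z\|_1$. Each of its steps therefore has the sign of $z$ on its edge. Consequently,
$$X+\text{any subcollection of its steps lies coordinatewise between }X\text{ and }X'. \tag{3.1}$$

### 3.2 Cutting a tour

A *pattern* specifies:

- the number of tours in a word and an index $j$;
- the length, scale and signs of tour $j$;
- a set $I$ of its positions;
- a set $F$ of *cut steps*, containing every *boundary step*, meaning a step with exactly one end position in $I$;
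- the triple $(v_i,e_i,v_{i+1})$ for each $i\in F$.

The cut steps break the tour into arcs with prescribed ends, each inside $I$ or outside it. If $F$ is empty, the tour stays whole, and $I$ contains all positions or none.

The words that fit a pattern are obtained by choosing the arcs and the other tours independently. They thus form a splitting. Its first factor consists of the earlier tours, the arcs in $I$ and the negative cut steps. Its second factor consists of everything else.

**Lemma 3.2 (Holes).** *Let $\partial X=\partial X'=b$, and let a cheapest word from $X$ to $X'$ fit a pattern. Put $Y^\circ=Y^*-s\sum_{i\in F}\mathbf 1_{e_i}$. Then $Y$ and $Y^\circ$ lie coordinatewise between $X$ and $X'$, and*
$$\partial Y=b-s\mathbf 1_h,\qquad \partial Y^\circ=b-s\mathbf 1_{h^\circ}.$$
*Here $h,h^\circ$ are multisets of vertices, called holes, which are determined by the pattern and partition the ends of the cut steps. A boundary step gives one end to each. Any other cut step gives both ends to the same multiset. No position contributes twice to the same multiset.*

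*Proof.* The vector $Y^\circ$ is $X$ plus the later tours, the arcs outside $I$ and the negative cut steps. So (3.1) applies to both vectors.

Each position meets one positive and one negative step. At a position in $I$, the vector $Y$ always includes the negative step, and includes the positive step unless it is cut. At a position outside $I$, it includes only the negative step, and only when that step is cut. Hence $h$ consists of the ends in $I$ of positive cut steps and the ends outside $I$ of negative cut steps. For $h^\circ$, exchange $I$ with its complement. ∎

### 3.3 The chain

Let $\Omega$ be as in Theorem 1.1, take all activities equal to one, and let $\beta\ge1$ be least with $2^\beta>\sum_vb_v$. The *multiscale chain* proposes
$$x\longmapsto x+sz,\qquad s\in\{1,2,\dots,2^{\beta-1}\},\quad z\in\mathbb Z^E,\quad \|z\|_1\le4,$$
and accepts if the result is in $\Omega$. Each pair $(s,z)$ is assigned one bit string of a common length, chosen minimal so that at least half the strings are unused. Unused strings hold.

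**Proposition 3.3 (Mixing).** *The multiscale chain satisfies (2.3) with $1/\varphi\le\operatorname{poly}(m,n,\beta)$.*

*Proof.* Treat the tours of a word in order. For each, use the pattern $I=F=\emptyset$, then the patterns
$$I=\{1,\dots,t\},\qquad F=\{\ell,t\}\qquad(1\le t<\ell),$$
and finally the pattern with all positions in $I$ and $F=\emptyset$. There are polynomially many such patterns. Consecutive corners $Y$ differ by at most two steps of the current tour. When $F$ is empty, no repair is needed. Otherwise each of $Y,Y^\circ$ has two holes.

In case (a), allow only rooted tours. The product structure is preserved: whenever $F\neq\emptyset$, the pattern prescribes $v_1$ and $v_\ell$, so rootedness constrains each arc separately. The two holes come from different positions, one of which is $1$ or $\ell$. They are therefore distinct vertices. In the bipartite case they lie on opposite sides, since the two sides have equal degree totals. Repair each of $Y,Y^\circ$ by adding $s$ copies of the edge joining its holes. The results lie in $\Omega$. Consecutive repairs of $Y$ differ by $sz$ with $\|z\|_1\le4$.

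In case (b), add a vertex $*$, an edge $v*$ for each $v\in V$, and a loop at $*$. Give $*$ the degree $\sum_vb_v$. Each $x\in\Omega$ extends uniquely to a nonnegative vector with exact degrees: put $b_v-(\partial x)_v$ on $v*$ and $\sum_ex_e$ on the loop. Form the tours in this enlarged graph. By Lemma 3.2, the restrictions of $Y$ and $Y^\circ$ to $E$ belong to $\Omega$. Repair each by extending its restriction. This changes only the new edges, by a vector determined by the holes and the scale. On $E$, consecutive repairs differ by $sz$ with $\|z\|_1\le2$.

In both cases we have a routing of polynomial size and loss one. Apply (2.4). ∎

### 3.4 Exact correction and counting

*Proof of Theorem 1.1.* We have $|\Omega|\le2^{m\beta}$. Put $\delta=2^{-Cm\beta}$, for a large absolute constant $C$. By Proposition 3.3, polynomially many steps from a fixed feasible point give a law $p$ with $(1-\delta)p(x)\le1/|\Omega|$ for every $x$.

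With probability $1-\delta$, run these steps and return the result. Otherwise enumerate $\Omega$, compute $p$ exactly from the dyadic transition matrix, and sample from the law
$$\delta^{-1}\big(1/|\Omega|-(1-\delta)p(x)\big).$$
Its probabilities have a common denominator of polynomial bit length, so it can be sampled by drawing a uniform integer with rejection. This branch has expected cost $2^{O(m\beta)}$ times a polynomial. The constant in the exponent does not depend on $C$, so the branch contributes polynomially to the overall expectation. The mixture is exactly uniform.

For counting, we use the product estimator of Jerrum, Valiant and Vazirani [11]. In case (a), let $\sum_vb_v=2M>0$ and $s=\lceil M/m\rceil$. Some edge $e$ has $\pi(x_e\ge s)\ge1/m$. By sampling, find an edge for which this probability is at least $1/(2m)$, and estimate the probability with fresh samples. The event $\{x_e\ge s\}$ is a translate of $P(G,b-s\,\partial\mathbf 1_e)$, so we can recurse. After $O(m\beta)$ rounds all degrees are zero.

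In case (b), halve the range of one coordinate, choose a half of probability at least $1/3$, and estimate its probability. A positive lower bound is removed by translation, which gives another instance of (b). After $O(m\beta)$ rounds one point remains. In both cases, polynomially many samples per round give an $\varepsilon$-estimate of the product. ∎

## 4 From binary data to small degrees

We turn to Theorem 1.2. The first lemma is the standard reduction to a graph, stated in a form that preserves the number of solutions.

**Lemma 4.1 (Graph form).** *A nonempty bidirected set (1.1) is in polynomial-time bijection with $P(G,b')$ for a simple graph $G$ with $O(m)$ vertices and edges, where $\sum_vb'_v=O\big(1+\sum_e(c_e-l_e)\big)$.*

*Proof.* Translate so that $l=0$, and delete zero rows. Add a row with entry $2-\|A_e\|_1$ in column $e$. Every column now has even sum. So on each solution, the value of the new row is congruent to $\sum_vb_v$ modulo two. It also lies in $[0,2\sum_ec_e]$.

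Give this row a right side $R\in\{2\sum_ec_e,\,2\sum_ec_e+1\}$ of that parity. Add a variable in $[0,R]$ whose only nonzero coefficient is a $2$ in this row. Its value is determined by the other variables.

Each column now has the form $\sigma\mathbf 1_v+\sigma'\mathbf 1_{v'}$, with $\sigma,\sigma'=\pm1$, and with $\sigma=\sigma'$ if $v=v'$. Replace it by a path from $v$ to $v'$ through new vertices of prescribed degree $c_e$. Use three edges if the signs agree and two otherwise. The multiplicities along the path alternate between $p$ and $c_e-p$, where $0\le p\le c_e$. Identify the multiplicity at a positive end with $x_e$, and that at a negative end with $c_e-x_e$. Finally, increase the prescribed degree of $v$ by $c_e$ for each negative end at $v$. ∎

**Proposition 4.2 (Reduction to small degrees).** *Almost-uniform sampling from (1.1), with error $\varepsilon$, reduces to $\operatorname{poly}(B,\log(1/\varepsilon))$ calls to a sampler for sets $P(G',b')$. Here $G'$ is simple with $O(m)$ vertices, the total degree is $O(m^2)$, and a feasible point is supplied. Each call may have total variation error $\varepsilon/\operatorname{poly}(B,\log(1/\varepsilon))$.*

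*Proof.* By Lemma 4.1, take $\Omega=P(G,b)$, with $n$ vertices and $\beta$ as in Section 3.3. Let $W$ be the least power of two with $W\ge4n$. Choose a uniform scale $s\in\{1,2,\dots,2^{\beta-1}\}$ and independent uniform offsets $o_e\in\{0,\dots,W-1\}$. Partition $\Omega$ into cells according to
$$x_e\bmod s\qquad\text{and}\qquad\left\lfloor\frac{\lfloor x_e/s\rfloor+o_e}{W}\right\rfloor\qquad(e\in E).$$
One step of the chain holds with probability $1/2$. Otherwise it draws such a partition and moves to a uniform point of the current cell.

After subtracting the current point and dividing by $s$, a cell is an instance of (1.1) whose coordinate ranges have length less than $W$. Lemma 4.1 turns it into an instance of the stated size.

It remains to bound the mixing time. Let $\Gamma$ join points that differ by the displacement of one tour. The patterns with $F=\emptyset$ form a routing of polynomial size $T$ and loss one, with no repairs. The endpoints of an edge of $\Gamma$ share a cell with probability at least $\beta^{-1}(1-2n/W)\ge1/(2\beta)$.

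Fix a cut $(\mathcal A,\mathcal A^c)$. In each cell take a smaller side of the cut, and let $\mathcal M$ be the union of these sides. The stationary flow across the cut is at least $\mathbb E\,\pi(\mathcal M)/4$. The set
$$\mathcal C=\{x:\mathbb P(x\in\mathcal M)\ge1/(4\beta)\}$$
meets every cut edge of $\Gamma$, and $\pi(\mathcal C)\le4\beta\,\mathbb E\,\pi(\mathcal M)$. Proposition 2.2 gives $\varphi\ge1/(16\beta T^4)$. Now apply (2.3), and couple each approximate cell draw with an exact one. ∎

## 5 Exact degrees on arbitrary graphs

In an arbitrary graph, two holes need not be adjacent, so the repair of Section 3 may be unavailable. We first identify weighted complete graphs on which repair remains affordable. We then show how to complete any instance to one of these.

### 5.1 Nearly ultrametric activities

Call a positive symmetric function $U$ on $V\times V$ *ultrametric* if $U(u,v)\ge\min\{U(u,y),U(y,v)\}$ for all $u,v,y$. Pairs of vertices below include pairs of equal vertices, which are joined by loops.

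**Proposition 5.1.** *Let $H$ have $n\ge2$ vertices, at most two edges on each pair, and positive rational activities. Suppose that, for some ultrametric $U$, positive numbers $z_v$, and $K\ge1$:*

- *every edge $e=uv$ has $\lambda_ez_uz_v\le U(u,v)$;*
- *every pair $uv$ has a designated edge $e$ with $\lambda_ez_uz_v\ge U(u,v)/K$.*

*Let $d\ge0$ have even total $M$. The law proportional to $w$ on $P(H,d)$ can be sampled within total variation $\eta$ in time $(nK)^{O(\log n)}$ times a polynomial in $M$, $\log(1/\eta)$ and the bit length of the activities.*

*Proof.* We construct a routing whose words have at most $M$ tours, all of scale one. Lemma 3.1 shows that (3.1) and Lemma 3.2 still apply.

*Clusters.* For $t>0$, the relation $U(u,v)\ge t$ is an equivalence relation on $\{v:U(v,v)\ge t\}$. Call its classes the clusters of level $t$. Any two clusters are nested or disjoint, and $V$ is a cluster. Arrange the clusters in a tree by inclusion, and attach the vertices as leaves.

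For a step $i$ of a tour, let $P_i$ be the tree path between $v_i$ and $v_{i+1}$. Call an interval of positions *good* if the paths of its two bounding steps meet. In that case no cluster contains both ends of one bounding step and neither end of the other.

*Ordering the positions.* The interval of all positions is good, being bounded twice by step $\ell$. Consider a good interval with at least two positions, bounded by steps $i$ and $i'$. The paths of its interior steps have a connected union, which meets both $P_i$ and $P_{i'}$. Three pairwise intersecting subtrees of a tree have a common point. So some interior path meets both $P_i$ and $P_{i'}$, and its step splits the interval into two good intervals.

Split recursively, and list the positions by always treating the longer interval first. Every initial segment $I$ of this list is a disjoint union of at most $1+\log_2\ell$ good intervals. Indeed, a completed interval is left behind only when the recursion enters a part of at most half the size.

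Let $F$ consist of all bounding steps of these intervals. When $I$ is empty or contains every position, take $F=\emptyset$. Then
$$|F|\le f:=2+2\log_2(2n).$$
The total number of patterns with at most $f$ cut steps is $M^{O(1)}n^{O(\log n)}$.

*Repairing the holes.* Pair the holes of $h$ from the smallest clusters upward, leaving at most one unpaired in each cluster. Then each cluster $S$ contains $\lfloor|h\cap S|/2\rfloor$ pairs. Do the same for $h^\circ$. Both multisets have even size, because a cycle has an even number of boundary steps. Repair $Y$ and $Y^\circ$ by adding the designated edges of these pairs. Altogether $|F|$ edges are added.

Suppose $\alpha$ cut steps have both ends in a cluster $S$, and $\gamma$ have exactly one. By Lemma 3.2,
$$|h\cap S|+|h^\circ\cap S|=2\alpha+\gamma.$$
If $\gamma\ge1$, it follows that at least $\alpha$ added edges lie inside $S$. If $\gamma=0$, each good interval has both bounding steps inside $S$ or both outside. The boundary of $I$ is the symmetric difference of the boundaries of these intervals, so $S$ contains an even number of boundary steps. Both hole counts in $S$ are then even, and exactly $\alpha$ added edges lie inside $S$.

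Summing over the clusters of level $t$ shows that, for every $t$, there are at least as many added edges with $U\ge t$ as cut steps with $U\ge t$. The two collections have equal size. Hence the product of $U$ over the added edges is at least its product over the cut steps. The collections also have the same multiset of ends, so the factors $z_v$ cancel.

The vector $r_\tau+r_\tau^*$ is the sum of the added edges minus the sum of the cut edges. We conclude that
$$w(r_\tau)w(r_\tau^*)\ge K^{-f}.$$

*The chain.* Consecutive repaired corners are within $\ell_1$-distance $4f+2$. Use the lazy Metropolis chain that proposes a uniform integer vector of norm at most $4f+2$. There are $n^{O(\log n)}$ such vectors. Start from any pairing of the $M$ half-edges. Since $\log(1/\pi_{\min})$ is polynomial, (2.3) and (2.4) give the claim. Implementing each random choice to sufficiently many bits adds arbitrarily small error. ∎

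### 5.2 Three holes

The next lemma bounds how often an additional edge would be used. Let $H$ be any graph with $n\ge2$ vertices and positive activities, and let $d$ have odd total. Write
$$Z_v=w\big(P(H,d-\mathbf 1_v)\big),\qquad Z_{a,u,v}=w\big(P(H,d-\mathbf 1_a-\mathbf 1_u-\mathbf 1_v)\big).$$
The vertices $a,u,v$ may coincide.

**Lemma 5.2 (Three holes).** *Suppose every $Z_v$ is positive. If $u$ and $v$ are joined by a nonempty walk all of whose edges $e=yy'$ satisfy $\lambda_eZ_yZ_{y'}\ge t$, then for every vertex $a$,*
$$Z_{a,u,v}\le\frac{4n^2}{t}\,Z_aZ_uZ_v. \tag{5.1}$$

*Proof.* We first show that, for any vertex $y$,
$$\sqrt{Z_{a,u,v}Z_y}\le\sqrt{Z_{y,u,v}Z_a}+\sqrt{Z_{a,y,v}Z_u}+\sqrt{Z_{a,u,y}Z_v}. \tag{5.2}$$
This is immediate if the left side vanishes or $y\in\{a,u,v\}$. Otherwise let $\mathcal A,\mathcal B$ be the sets defining $Z_{a,u,v}$ and $Z_y$.

For each distinct vertex $x\in\{a,u,v\}$, form a splitting from all pairs of integer vectors $(\zeta,\zeta')$, each of $\ell_1$-norm at most $\sum_vd_v$, with
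$$\partial\zeta=\mathbf 1_x-\mathbf 1_y,\qquad \partial\zeta'=\mathbf 1_a+\mathbf 1_u+\mathbf 1_v-\mathbf 1_x.$$
The displacement is $\zeta+\zeta'$, and the cost is $\|\zeta\|_1+\|\zeta'\|_1$. The word system is the disjoint union of these splittings.

For $X\in\mathcal A$ and $X'\in\mathcal B$, pair the positive and negative half-edges of $X'-X$ at each vertex as far as possible. One negative half-edge remains, at $y$. The alternating trail starting there ends at $a$, $u$ or $v$. This trail and the remainder form a word of cost $\|X'-X\|_1$. Hence the corners of every cheapest word lie between $X$ and $X'$. They are therefore nonnegative, and have the degrees appearing on the right of (5.2). Theorem 2.1 with $k=1$ proves (5.2).

Put $\rho(a,u,v)=\sqrt{Z_{a,u,v}/(Z_aZ_uZ_v)}$. Then (5.2) reads
$$\rho(a,u,v)\le\rho(a,u,y)+\rho(u,y,v)+\rho(a,y,v).$$
If $e=yv$ is an edge of the walk, adding it gives $\lambda_eZ_{x,y,v}\le Z_x$ for every vertex $x$. Thus $\rho(x,y,v)\le t^{-1/2}$. We may shorten the walk to at most $n$ edges. Induction along it gives $\rho(a,u,v)\le2n\,t^{-1/2}$. ∎

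**Proposition 5.3 (Completion).** *Let $H$ be the complete graph with one loop at each vertex, with positive activities and all $Z_v>0$. Suppose we know numbers $z_v$ that, after multiplication by a common constant, are within a factor $L\ge1$ of the $Z_v$. In polynomial time we can add one auxiliary edge on each pair so that:*

*(i) the hypotheses of Proposition 5.1 hold with $K=64n^4L^4$;*

*(ii) for every $a$, a weighted sample with degrees $d-\mathbf 1_a$ uses no auxiliary edge with probability at least $3/4$.*

*Proof.* Let $U(u,v)$ be the maximum, over nonempty walks from $u$ to $v$, of the least value of $\lambda_ez_yz_{y'}$ on an edge $e=yy'$ of the walk. Concatenating walks shows that $U$ is ultrametric. Give the auxiliary edge $uv$ the activity
$$\frac{U(u,v)}{Kz_uz_v},$$
and designate it. This proves (i). These activities are unchanged by a common scaling of $z$, so we may assume the common constant is one.

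Multiply all auxiliary activities by $\theta\in[0,1]$, and write $Z_v(\theta)$ for the resulting weights. Suppose that $\theta>0$ and $Z_v(\theta)\le2Z_v(0)$ for all $v$. Then $z_v/L\le Z_v(\theta)\le2Lz_v$. Apply Lemma 5.2 to the enlarged graph, with $t=U(u,v)/L^2$:
$$\frac{Z_{a,u,v}(\theta)}{Z_a(\theta)}\le\frac{16n^2L^4z_uz_v}{U(u,v)}.$$
The probability of using the auxiliary edge $uv$ equals this ratio times its activity. Summing over at most $n^2$ pairs bounds the probability of using any auxiliary edge by $16n^4L^4/K=1/4$. Consequently $Z_a(\theta)\le\frac43Z_a(0)$ for every $a$.

The continuous function $\max_vZ_v(\theta)/Z_v(0)$ starts at one and takes no value in $(4/3,2]$. It is therefore at most $4/3$ at $\theta=1$, which is (ii). ∎

### 5.3 Annealing

**Proposition 5.4 (Small degrees).** *Let $G$ be a simple graph with $n$ vertices, let $\sum_vb_v=M$, and let a point of $P(G,b)$ be given. The uniform law on $P(G,b)$ can be sampled within total variation $\eta$ in time $n^{O(\log n)}\operatorname{poly}(M,\log(1/\eta))$.*

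*Proof.* The case $M=0$ is trivial. Otherwise delete the vertices of degree zero, choose a vertex $o$, and put $d=b+\mathbf 1_o$. On the complete graph with loops, give activity $1$ to the edges of $G$ and activity $\xi>0$ to all other edges. Every $Z_v$ is positive.

Start at $\xi=1$. Moving one edge end from $v$ to $u$ maps $P(H,d-\mathbf 1_u)$ into $P(H,d-\mathbf 1_v)$, with at most $n$ preimages for each point. Thus all ratios $Z_u/Z_v$ are at most $n$. We initialize $z_v=1$ and set $L=2n$.

At each stage, multiply $\xi$ by $1-1/M$. The ratio of the new $Z_v$ to the old one is the expectation of
$$(1-1/M)^{\text{total multiplicity outside }G}$$
under the old weighted law with degrees $d-\mathbf 1_v$. This random variable lies in $[1/2,1]$. We sample the old law using Propositions 5.3 and 5.1, rejecting samples that use auxiliary edges. For every $v$, we multiply $z_v$ by the empirical mean.

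After $O(Mn^2\log M)$ stages, $\xi\le(M+1)^{-n^2}$. By Hoeffding's inequality, $\operatorname{poly}(M,n,\log(1/\eta))$ samples per estimate keep the accumulated error within a factor two at all stages and vertices, except with probability $\eta/3$. On this event the hypothesis of Proposition 5.3 holds inductively at each stage.

There are at most $(M+1)^{n^2}$ configurations with degrees $d-\mathbf 1_o=b$. At the final stage, those using an edge outside $G$ therefore have total weight at most $1\le|P(G,b)|$. So a sample from the completed graph is supported on $G$ with probability at least $3/8$. Conditional on this event, it is uniform on $P(G,b)$.

Cap each rejection loop at a sufficiently large polynomial in $\log(Mn/\eta)$, and return the given feasible point if a cap is reached. Choose the error of each chain sample so that all these errors total at most $\eta/3$, and the caps so that their total failure probability is at most $\eta/3$. Since $K$ is polynomial in $n$, Proposition 5.1 gives the stated time. ∎

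*Proof of Theorem 1.2.* Combine Propositions 4.2 and 5.4. Each call has $O(m)$ vertices and total degree $O(m^2)$, so the total time is $m^{O(\log m)}\operatorname{poly}(B,\log(1/\varepsilon))$.

The class (1.1) is closed under tightening the bounds on a coordinate. Repeatedly halving ranges, as in Section 3.4, therefore writes $1/|\Omega|$ as a product of $O(B)$ probabilities, each at least $1/3$. Estimating these probabilities with the sampler gives the required $\varepsilon$-estimate. ∎

## References

[1] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43 (1978).

[2] A. Arman, P. Gao and N. Wormald. Linear-time uniform generation of random sparse contingency tables with specified marginals. Preprint, 2021.

[3] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

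[4] Z. Chen and Y. Gu. Fast sampling of b-matchings and b-edge covers. *SODA*, 2024.

[5] J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[6] A. Göbel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

[7] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Transport proofs of some discrete variants of the Prékopa–Leindler inequality. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 22 (2021).

[8] L. Huang, P. Lu and C. Zhang. Canonical paths for MCMC: from art to science. *SODA*, 2016.

[9] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.* 18 (1989).

[10] M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51 (2004).

[11] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43 (1986).

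[12] J. Leake and M. Mohammadi Yekta. Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917, 2026.

[13] C. Léonard. Lazy random walks and optimal transport on graphs. *Ann. Probab.* 44 (2016).

[14] OpenAI. Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math, 2026.

[15] OpenAI. An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math, 2026.

[16] OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, 2026.

[17] OpenAI. An FPRAS for common integer polymatroid bases with binary capacities. Preprint, github.com/openai/math, 2026.

[18] H. Plünnecke. Eine zahlentheoretische Anwendung der Graphentheorie. *J. Reine Angew. Math.* 243 (1970).

[19] P.-M. Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probab. Theory Related Fields* 184 (2022).

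[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[21] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82 (1989).

[22] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74 (1967).
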